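# Replay Decides the Hardness of PbRL: Exact Regret Exponents under Coverability

Claude

*Autonomous unpublished manuscript*

## Abstract

In the preference-based reinforcement learning (PbRL) protocol of Mao et al. (2026), a new trajectory may be compared with any earlier one. We show that this freedom determines the minimax rate. Consider an arbitrary realizable and complete value class whose greedy policies have bounded coverability. If each stored trajectory can serve as a comparator at most $m$ times, the minimax regret is $\widetilde\Theta(\sqrt T+T^{2/3}m^{-1/3})$. Unrestricted replay therefore attains the $\sqrt T$ rate of per-step rewards, with no eluder-type condition. Consecutive comparisons, duels and noisy numerical returns all have rate $T^{2/3}$. More generally, if coverability holds for policies stitched from $k$ greedy pieces, the rate is $\widetilde\Theta\big(\sqrt T+T(mT)^{-(2^k-1)/(2^{k+1}-1)}\big)$. Without replay, this gives an infinite hierarchy of exact exponents $2/3,\,4/7,\,8/15,\dots$.

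## 1. Introduction

A central question about PbRL is whether comparisons of whole trajectories are harder to learn from than per-step rewards. With per-step rewards, general function approximation admits $\sqrt T$ regret under completeness and *coverability*, a condition on where the candidate policies go (Xie et al., 2022).

For preferences, Mao et al. (2026) give a $\sqrt T$ bound in terms of their dual episodic eluder dimension (DEED). This quantity can be huge even in a two-action contextual bandit, where coverability is at most two. Under coverability, Chen et al. (2025) learn a good policy by changing policies in mid-episode, but they do not control the reward lost in doing so. This leaves a basic question:

*Do the conditions that give $\sqrt T$ regret with per-step rewards also give it with preferences?*

The answer depends on two quantities. The first is the number $m$ of times a stored trajectory may be reused. The second is the number $k$ of greedy policies that can be stitched together while keeping coverability. Ordinary coverability is $k=1$. Let

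$$\mathfrak r(T,m,k)=\sqrt T+T\,(mT)^{-\beta_k},\qquad \beta_k=\frac{2^k-1}{2^{k+1}-1}.$$

We prove that $\mathfrak r$ is the minimax rate, up to logarithms and polynomial factors in the other problem parameters.

| Feedback | $k=1$ | General $k$ |
|---|---|---|
| Per-step rewards (known) | $\sqrt T$ | $\sqrt T$ |
| Consecutive comparisons, duels, Bernoulli outcomes | $T^{2/3}$ | $T^{2^k/(2^{k+1}-1)}$ |
| Preferences with reuse budget $m$ | $\sqrt T+T^{2/3}m^{-1/3}$ | $\mathfrak r(T,m,k)$ |
| Preferences with unrestricted reuse | $\sqrt T$ | $\sqrt T$ |

So trajectory-level feedback can change the exponent of the regret under coverability. Also, preferences with replay can be strictly easier than noisy numerical returns.

Our algorithm, *Probe-and-Replay Sampling* (PRS), has three components:

- **Probes.** It occasionally changes policy in mid-episode.
- **An alarm.** The probability of a probe depends on how much the hypotheses disagree along the current trajectory.
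- **Replay.** A costly probe is compared with many later, inexpensive trajectories.

### 1.1. Related Works

Our protocol and reward-free completeness assumption come from Mao et al. (2026). Their algorithm RTPQ, like that of Wu & Sun (2024), compares with the preceding iterate. Our $T^{2/3}$ lower bound applies to RTPQ. Earlier general analyses also rely on eluder-type conditions (Chen et al., 2022; Wang et al., 2023).

The closest result under coverability is due to Chen et al. (2025). Their $\widetilde O(CH^3/\varepsilon^2)$ sample complexity gives $T^{2/3}$ regret by exploring and then committing. They separate outcome rewards from per-step rewards in a problem with large coverability, but regard the two as almost equivalent when coverability is bounded. He & Zhou (2026) bound the regret under outcome rewards, mainly for deterministic transitions. Jia et al. (2025) and Ren & Xie (2026) treat the offline problem. We know of no earlier lower bound above $\sqrt T$ under our assumptions, and of no analysis of the reuse budget.

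Several of our tools are borrowed. Optimistic posterior weights and decoupling come from Zhang (2022). Our treatment of backup errors follows Antos et al. (2008), Dann et al. (2021) and Liu et al. (2025). Hiding a latent state behind a random decoder is standard; see Krishnamurthy et al. (2025). Our hard instance uses the lamplighter group in the manner of catalytic computation (Buhrman et al., 2014). The exponents for $m=1$ also occur, for a different reason, in batched bandits (Gao et al., 2019).

## 2. Preliminaries

**MDPs** The MDP has horizon $H$, a fixed initial state $s_1$, and finite state and action spaces of arbitrary size. Mean rewards $r^\star$ are nonnegative. Every feasible trajectory $\tau$ has return $R^\star(\tau)=\sum_h r^\star(s_h,a_h)\in[0,1]$. States include the step index, and all values vanish at step $H+1$.

Write $J^\star$ for the optimal value and $d_h^\pi$ for the law of $(s_h,a_h)$ under $\pi$. A function $Q$ has a fixed deterministic greedy policy $\pi_Q$, and its backup is $(P^\star Q)(s,a)=\mathbb E[\max_{a'}Q(s',a')\mid s,a]$.

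**PbRL** In each of $T\ge2$ episodes, the agent runs a possibly history-dependent policy and observes the reward-free trajectory $\tau$. It may then select one earlier trajectory $\tau'$ as *comparator*. It receives an independent Bernoulli label with mean $p(R^\star(\tau),R^\star(\tau'))$. The regret $\mathrm{Reg}_T$ is the expected sum of $J^\star-R^\star(\tau)$ over all episodes.

**Definition 2.1 (Reuse budget).** An agent has reuse budget $m\in[T]$ if it selects each trajectory as comparator at most $m$ times. Unrestricted reuse is $m=T$.

**Assumption 2.2 (Link).** The link $p:[0,1]^2\to[0,1]$ is known. For some $\kappa\in(0,1]$, it satisfies $|p(a,b)-p(a',b')|\ge\kappa|(a-b)-(a'-b')|$.

**Function Approximation** The agent is given finite classes $\mathcal Q$ and $\mathcal G$ of $[0,1]$-valued state-action functions. Let $N=|\mathcal Q||\mathcal G|$. No reward or return class is needed.

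**Assumption 2.3 (Realizability and completeness).** We have $Q^\star\in\mathcal Q$, and $P^\star Q\in\mathcal G$ for every $Q\in\mathcal Q$.

**Definition 2.4 (Coverability).** Let $\Pi_k$ be the set of policies that split $[H]$ into at most $k$ fixed intervals and follow some $\pi_Q$, $Q\in\mathcal Q$, on each. Define

$$C_k=\max_h\sum_{s,a}\max_{\pi\in\Pi_k}d_h^\pi(s,a).$$

*Remark 2.5.* The coefficient $C_1$ is the coverability of Xie et al. (2022) for the greedy class. As in Mao et al. (2026), $\mathcal Q$ need not be a product across steps, so parameters may be shared between steps. Xie et al. (2022) and Chen et al. (2025) state their results for product classes. There $C_k=C_1$ for all $k$, so the separation studied here does not arise. The per-step analysis of Xie et al. only needs coverability of the greedy policies that it executes, that is, $C_1$.

## 3. Challenges in PbRL

This section gives intuition. The proofs are in Appendices A and B.

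### 3.1. The Cost of Credit Assignment

Coverability controls individual state-action pairs, while a preference sees only sums along trajectories. Errors at different steps can cancel along almost every greedy policy. Changing policy in mid-episode breaks the cancellation.

Such a change can also lead to states that no greedy policy visits, where the agent may lose a constant amount of reward. Detecting an error of size $\varepsilon$ takes about $\varepsilon^{-2}$ labels, hence about $1/(m\varepsilon^2)$ probes. Balancing their cost against $\varepsilon T$ gives $T^{2/3}m^{-1/3}$.

If two-piece policies are also coverable, the agent can learn to recover after a probe. Doing so requires probes of its own, and this recursion produces the hierarchy in $k$.

### 3.2. The Limits of Uniform Replay

Replay removes label noise, but it does not reveal rare events. If the agent probes a uniform fraction $\gamma$ of episodes, it can miss an error of probability $1/(\gamma T)$. Changing measure under coverability inflates this to $1/\sqrt{\gamma T}$. That argument again gives only $T^{2/3}$, even with exact labels.

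**Our Approach** A hypothesis is a pair $f=(Q,G)\in\mathcal Q\times\mathcal G$. It defines

$$r_f=Q-G,\qquad R_f(\tau)=\sum_hr_f(s_h,a_h),\qquad V_f(s)=\max_aQ(s,a),\qquad \pi_f=\pi_Q.$$

The true pair $f^\star=(Q^\star,P^\star Q^\star)$ has $r_{f^\star}=r^\star$.

Fix a distribution $\omega$ over hypotheses and a reference trajectory $\tau^0$. Along a new trajectory, for $h\in[H+1]$, let

$$X_h^f=\sum_{i<h}r_f(s_i,a_i)+V_f(s_h)-R_f(\tau^0),\qquad Z_h^f=\frac{X_h^f-\mathbb E_{f'\sim\omega}X_h^{f'}}{4H}\in[-1,1].$$

Thus $Z_h^f$ measures how much more promising the trajectory looks to $f$ than to the average hypothesis.

Let $g$ be the hypothesis being tested. Fix a tolerance $\eta>0$ and a floor $\gamma$, a negative power of two. Set $Y_0=0$. The *alarm* $Y_h$ is the least $y\in\{\gamma,2\gamma,4\gamma,\dots,1\}$ such that

$$y\ge Y_{h-1},\qquad y\ge Z_h^g,\qquad \mathbb E_{f\sim\omega}(-Z_h^f-y)_+\le\eta. \tag{1}$$

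The value $y=1$ always qualifies. The two tests are one-sided: the alarm rises when $g$ is too hopeful, or when other hypotheses are too pessimistic.

Probing at a rate proportional to $Y_h$ suffices for credit assignment (Lemma A.5). The expected excess of the alarm over its floor is controlled by the same quantities as the regret (Lemma A.6).

## 4. Algorithm

**Policies.** A *level-1 policy with leader $g$* is $\pi_g$. For $j>1$, a *level-$j$ policy with leader $g$* follows an independent level-$(j-1)$ policy before a uniformly random step in $[H+1]$, and follows $\pi_g$ from that step on. All leaders are drawn independently from the current weights $\omega$. For $j\le k$, every realization belongs to $\Pi_k$.

**Parameters.** Let $C\ge C_k$ and $\ell=\log(eNT)$. Let $M$ be the least power of two that is at least $\max\{2,(mT)^{1/(2^{k+1}-1)}\}$, and put $\bar m=\min\{m,M\}$. For $j\in[k]$ set

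$$\gamma_j=M^{-2^{j-1}},\qquad \nu_j=\bar m\gamma_j\le1,\qquad w_j\propto M^{1-2^{j-1}},\quad\textstyle\sum_jw_j=1.$$

With $L=1+\log_2(1/\gamma_k)$ and a small absolute constant $c_0$, set

$$\alpha=\frac1{16H\ell},\qquad \eta=\frac{\ell}{\kappa L}\sqrt{\frac{\bar m}{kCMT}},\qquad \lambda=\frac{c_0\kappa^2\eta}{H^2\ell}.$$

**Algorithm 1: Probe-and-Replay Sampling.** Repeat the following round until $T$ episodes have been played.

1. Compute $\omega$ by (2), and draw a level $j\sim w$.
2. Run two independent level-$j$ policies, obtaining $\tau^0$ and $\tau^1$. Query $\tau^1$ against $\tau^0$.
3. Start a third level-$j$ policy, with leader $g$. Track the alarm (1) with floor $\gamma_j$, and draw $U$ uniformly from $[H+1]$.
4. On reaching step $U$, declare a *probe* with probability $Y_U$. In that case follow $\pi_{g'}$, for a fresh $g'\sim\omega$, on the remaining steps (if any).
5. After a probe, run $\lceil\nu_j/Y_U\rceil$ fresh level-$j$ policies. Query each resulting trajectory against the probed one.

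**Line 1** Each past round contributes its trajectory $\tau^1$ to the sums

$$\mathcal U(f)=\sum_{\tau^1}\big(V_f(s_1)-R_f(\tau^1)\big),\qquad \mathcal L(Q,G)=\sum_{\tau^1}\sum_h\Big(G(s_h,a_h)-\max_aQ(s_{h+1},a)\Big)^2.$$

The first is a form of the trajectory-level optimism of Mao et al. (2026).

Let $\mathrm{lik}_f$ be the probability of an observed label under the returns $R_f$. Set it to zero if $R_f\notin[0,1]$ on either compared trajectory. The weights are

$$\omega(f)\propto\exp\Big(\lambda\,\mathcal U(f)-\alpha\big[\mathcal L(Q,G)-\min_{G'\in\mathcal G}\mathcal L(Q,G')\big]\Big)\prod_{\text{past queries}}\sqrt{\mathrm{lik}_f}. \tag{2}$$

**Lines 2–5** Since $Y_U\ge\gamma_j$, no trajectory is selected as comparator more than $m$ times. When $m=1$, all comparisons are between consecutive trajectories, and each trajectory occurs in at most one query.

If $k$ exceeds $k_0=\max\{1,\lceil\log_2\log_2T\rceil\}$, we run the algorithm with $k_0$ instead.

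**Theorem 4.1 (Upper bound).** *Suppose Assumptions 2.2 and 2.3 hold and $C_k\le C$. Then PRS has reuse budget $m$ and*

$$\mathrm{Reg}_T=O\Big(\frac{H^2\sqrt C\,\log(NT)\log^2T}{\kappa}\Big)\cdot\mathfrak r(T,m,k).$$

**Theorem 4.2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. For all $T\ge2$, $m\in[T]$ and $k\ge1$, there are classes $\mathcal Q,\mathcal G$ and a family of two-action MDPs satisfying Assumption 2.3, with*

$$C_k\le8,\qquad H=O(k\log(kT)),\qquad \log N=O(\log(kT)).$$

*Under the Bradley–Terry link $p(a,b)=1/(1+e^{b-a})$, for which $\kappa=1/6$ is valid, every agent with reuse budget $m$ has $\mathrm{Reg}_T\ge c\,\mathfrak r(T,m,k)$ on some member of the family.*

On these instances the two bounds differ only by a polynomial in $k$ and $\log T$.

**Corollary 4.3.** *In the sense of Theorems 4.1 and 4.2:*

1. *Under ordinary coverability, unrestricted reuse has minimax regret $\widetilde\Theta(\sqrt T)$. This rate requires $m=\widetilde\Omega(\sqrt T)$.*
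2. *Consecutive comparisons, duels between two fresh trajectories, and outcomes drawn from $\mathrm{Bern}(R^\star(\tau))$ each have minimax regret $\widetilde\Theta(T^{2^k/(2^{k+1}-1)})$.*
3. *Exactly observed returns admit $\widetilde O(\sqrt T)$ regret under ordinary coverability.*

## 5. Limitations and Future Directions

The bounds are tight in $T$ and $m$ for each $k$. We do not claim optimal dependence on $H$, $C$, $\kappa$ or $\log N$.

The upper bound is in expectation and assumes finite, well-specified classes. PRS enumerates hypotheses, needs $C$ and $k$ as inputs, and uses history-dependent policies. Coverability does not subsume the DEED, which can be small for linear MDPs with infinitely many actions.

The benefit of replay relies on fresh label noise in each query, as the protocol specifies. It would be useful to know how much of it survives when an annotator's errors about a trajectory persist.

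## A. Proof of the Upper Bound

Throughout, $\lesssim$ hides absolute constants. Fix a round and condition on the past, so that $\omega$ is fixed. Inside expectations, $g$ is the leader of the policy generating the trajectory. Unless it is explicitly fixed, $f\sim\omega$ is **independent of everything else**. A bar denotes an average over $f$.

For $f=(Q,G)$ define

$$\Delta_f=V_f-Q\ge0,\qquad b_f=G-P^\star Q,\qquad e_f(\tau,\tau')=\frac{(R_f-R^\star)(\tau)-(R_f-R^\star)(\tau')}{4H}\in[-1,1].$$

Take $\tau^0$ and an independent trajectory $\tau$ from level-$j$ policies, without probing. Along $\tau$, define

$$\mathsf{gap}_j=J^\star-\mathbb ER^\star(\tau),\qquad \mathsf D_j=\mathbb E\sum_h\Delta_f(s_h,a_h),\qquad \mathsf B_j=\mathbb E\sum_hb_f(s_h,a_h)^2,$$

$$\rho_j=\mathbb E(Z^g_{H+1})_+,\qquad \mathsf a_j=\mathbb E[Y_{H+1}-\gamma_j].$$

Set $\mathsf D_0=0$. Let $E_f$ be the sum of $e_f^2$ over the pairs queried in the round. The information in a level-$j$ round is

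$$\mathsf I_j=\mathbb E\big[1-e^{-\kappa^2E_f}\big]+\alpha\mathsf B_j.$$

Omitting the subscript $j$ means averaging over $j\sim w$.

### A.1. Helper Lemmas

**Lemma A.1 (Decoupling).** *Let $f,g\sim\omega$ be independent, and let $x\sim d_g$, where $\sum_x\max_gd_g(x)\le K$. For nonnegative functions $F^f$:*

*(a) $\mathbb EF^g(x)\le\sqrt{K\,\mathbb EF^f(x)^2}$.*

*(b) If $\mathbb E_fF^f(x)\le\eta$ for every $x$, then $\mathbb EF^g(x)\le K\eta$.*

*Proof.* Let $\bar d=\mathbb E_gd_g$. By Cauchy–Schwarz,

$$\mathbb EF^g(x)\le\Big(\sum_{g,x}\omega(g)\frac{d_g(x)^2}{\bar d(x)}\Big)^{1/2}\Big(\sum_{g,x}\omega(g)\bar d(x)F^g(x)^2\Big)^{1/2}.$$

The first sum is at most $K$, which proves (a). For (b), replace $d_g(x)$ by its maximum over $g$. ∎

**Lemma A.2.** *If $|e|\le1$ is random and $0<y\le1$, then $\min\{y,\mathbb E|e|\}^2\le4\,\mathbb E\min\{y,e^2\}$.*

*Proof.* Let $D=\mathbb E\min\{y,e^2\}$. Splitting on whether $e^2\le y$ gives $\mathbb E|e|\le\sqrt D+D/y$. Now use $\min\{y,D/y\}\le\sqrt D$. ∎

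### A.2. Analysis of the Weights

**Lemma A.3.** *If $\lambda\le1/(6H)$, then over $T$ rounds,*

$$\mathbb E\sum_{\rm rounds}\Big[\mathsf{gap}-2\mathsf D+\frac{\mathsf I}{8\lambda}\Big]\le\frac\ell\lambda+34\lambda H^2\ell T.$$

*Proof.* **Ideal weights.** For fixed $f=(Q,G)$, let $\xi(f)$ be the one-round increment of $\mathcal L(Q,G)-\mathcal L(Q,P^\star Q)$. Write $\mathsf B(f),\mathsf D(f),\mathsf I(f)$ for the quantities above before averaging over $f$. Expanding the squares gives

$$|\xi(f)|\le H,\qquad \mathbb E\xi(f)=\mathsf B(f),\qquad \mathbb E\xi(f)^2\le4H\mathsf B(f).$$

Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp(-\sum\xi(f)/(4H))$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/T$, in all rounds and for all $Q$,

$$0\le\mathcal L(Q,P^\star Q)-\min_{G'}\mathcal L(Q,G')\le4H\ell. \tag{3}$$

Define $\tilde\omega$ as in (2), with the minimum replaced by $\mathcal L(Q,P^\star Q)$. When (3) holds, $\omega/2\le\tilde\omega\le2\omega$.

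**One step.** The potential $\Psi=-\log\tilde\omega(f^\star)$ is nonnegative and starts at $\log N$. Let $u(f)=V_f(s_1)-R_f(\tau^1)$ and $z(f)=\lambda(u(f)-u(f^\star))-\alpha\xi(f)$. Then $|u(f)-u(f^\star)|\le3H$ and $|z(f)|\le1$. The increment of $\Psi$ is

$$\log\sum_f\tilde\omega(f)e^{z(f)}\prod_{\text{queries in the round}}\sqrt{\mathrm{lik}_f/\mathrm{lik}_{f^\star}}.$$

The trajectories of a round do not depend on its labels, so we may condition on them first. The Hellinger affinity of Bernoulli laws with means $q,q'$ is at most $1-(q-q')^2/2$. By Assumption 2.2, the product therefore has conditional mean at most $e^{-\kappa^2E_f}$. This also holds when a likelihood was set to zero.

Using $\log x\le x-1$, the expected increment is at most

$$\sum_f\tilde\omega(f)\,\mathbb E\big[z(f)+z(f)^2-e^{-1}(1-e^{-\kappa^2E_f})\big].$$

Telescoping gives $\mathbb Eu(f)=\mathbb E\sum_h(\Delta_f+b_f)\le\mathsf D(f)+\sqrt{H\mathsf B(f)}$, and $\mathbb Eu(f^\star)=\mathsf{gap}$. Moreover,

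$$\mathbb Ez(f)^2\le18\lambda^2H^2+\tfrac\alpha2\mathsf B(f),\qquad \lambda\sqrt{H\mathsf B(f)}\le\tfrac\alpha4\mathsf B(f)+16\lambda^2H^2\ell.$$

The expected increment is thus at most

$$\sum_f\tilde\omega(f)\big[\lambda\mathsf D(f)-\mathsf I(f)/4\big]-\lambda\,\mathsf{gap}+34\lambda^2H^2\ell.$$

If (3) holds at the start of the round, the sum is at most $2\lambda\mathsf D-\mathsf I/8$. Otherwise it exceeds that value by at most one. Sum over the rounds and use $\log N+1\le\ell$. ∎

### A.3. Information from the Probes

Let $\tau^{(h)}$ agree with $\tau$ up to $s_h$, and then follow $\pi_{g'}$ for a fresh $g'\sim\omega$. Let $\mathcal H_h$ be generated by $\tau^0$, the policy generating $\tau$ together with its leader, and the history of $\tau$ up to $s_h$. For fixed $f$ define

$$W_h^f=\mathbb E\big[Z^f_{H+1}(\tau^{(h)})\mid\mathcal H_h\big].$$

Each increment $Z_{i+1}^f-Z_i^f$ is a function of $(s_i,a_i,s_{i+1})$. By the Markov property, there is a function $\Phi^f$ of the state alone such that

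$$W_h^f=Z_h^f+\Phi^f(s_h),\qquad \Phi^f(s_{H+1})=0. \tag{4}$$

Let $\mathsf S_j=\sum_{h=1}^{H+1}\mathbb E\min\{Y_h,|W_h^f|\}^2$.

**Lemma A.4.** *For every level $j$,*

$$\mathbb E(Z^f_{H+1})^2\le\frac{2\mathsf I_j}{\kappa^2},\qquad \mathsf S_j\le\frac{192(H+1)\mathsf I_j}{\kappa^2\nu_j}.$$

*Proof.* We use $1-e^{-x}\ge\frac12\min\{1,x\}$. The query in Line 2 gives $\mathbb Ee_f(\tau^1,\tau^0)^2\le2\mathsf I_j/\kappa^2$. The first claim follows because

$$Z^f_{H+1}(\tau)=e_f(\tau,\tau^0)-\bar e(\tau,\tau^0). \tag{5}$$

Let $\sigma_f(\tau)=\mathbb E_{\tau'}e_f(\tau,\tau')^2$, where $\tau'$ is a fresh level-$j$ trajectory. Fix $f$, a probed trajectory $\tau$, and its number of replays $n$. The replays are independent, so

$$\mathbb E\big[1-e^{-\kappa^2E_f}\big]\ge1-e^{-n\kappa^2\sigma_f(\tau)/2}\ge\frac{\kappa^2}4\min\{1,n\sigma_f(\tau)\}.$$

A probe at step $h$ requires $U=h$, and then occurs with probability $Y_h$. It has $n\ge\nu_j/Y_h$. As $\nu_j\le1$,

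$$\mathsf I_j\ge\frac{\kappa^2\nu_j}{4(H+1)}\sum_h\mathbb E\min\{Y_h,\sigma_f(\tau^{(h)})\}.$$

Next, $e_f(\tau,\tau^0)^2\le2\sigma_f(\tau)+2\sigma_f(\tau^0)$ and $\mathbb E\sigma_f(\tau^0)\le2\mathsf I_j/\kappa^2$. Hence

$$\sum_h\mathbb E\min\{Y_h,e_f(\tau^{(h)},\tau^0)^2\}\le\frac{12(H+1)\mathsf I_j}{\kappa^2\nu_j}.$$

Apply Lemma A.2, conditionally on $\mathcal H_h$, to each of the two terms in (5). It shows that $\mathsf S_j$ is at most 16 times the left side. ∎

### A.4. Capped Regret Decomposition

**Lemma A.5.** *For every $j\le k$,*

$$\rho_j\le L\sqrt{40C(H+1)\mathsf S_j}+(H+1)CL^2\eta.$$

*Proof.* Condition on $\tau^0$, and put $Z_0^f=W_0^f=0$. For $1\le h\le H$ let

$$x_h=(s_h,a_h,s_{h+1},Y_h,Y_{h+1}),$$

and let $x_0=Y_1$. The alarm takes at most $L$ values. So the law $d_g$ of $x_h$ given the leader satisfies $\sum_x\max_gd_g(x)\le CL^2$.

For $0\le h\le H$ define

$$F_h^f=\min\{2Y_h,\,|W^f_{h+1}-W^f_h|\}+\min\{2Y_{h+1},\,(W^f_{h+1}-Z_h^f-Y_h)_+\}.$$

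By (4), for fixed $f$ this is a function of $x_h$ alone.

**The leader.** Let $[x]_y=\min\{x_+,2y\}$. For $y\le y'$ and real $x,x'$,

$$[x']_{y'}\le[x']_y+\min\{2y',(x'-2y)_+\},\qquad [x']_y\le[x]_y+\min\{2y,|x'-x|\}.$$

Put $A_h=[W_h^g]_{Y_h}$. Since $Z_h^g\le Y_h$, these inequalities give $A_{h+1}-A_h\le F_h^g$. Also $A_0=0$ and $A_{H+1}=(Z^g_{H+1})_+$. Therefore

$$(Z^g_{H+1})_+\le\sum_{h=0}^HF_h^g(x_h). \tag{6}$$

**An arbitrary hypothesis.** Since $Y_h\le Y_{h+1}$, for every $f$ we have $F_h^f\le\Gamma_h^f+(-Z_h^f-Y_h)_+$, where

$$\Gamma_h^f=2\min\{Y_h,|W_h^f|\}+4\min\{Y_{h+1},|W_{h+1}^f|\}.$$

Fix $f$ and take the conditional expectation given $x_h=x$, averaging over both the leader and the trajectory. The left side is unchanged, so

$$F_h^f(x)\le\widehat\Gamma_h^f(x)+\zeta_h^f(x).$$

Here $\mathbb E\widehat\Gamma_h^f(x_h)^2\le\mathbb E(\Gamma_h^f)^2$ by Jensen's inequality, and $\mathbb E_f\zeta_h^f(x)\le\eta$ by (1). The two parts of Lemma A.1 now give

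$$\mathbb EF_h^g(x_h)\le L\sqrt{C\,\mathbb E(\Gamma_h^f)^2}+CL^2\eta.$$

By Jensen's inequality, this remains true after averaging over $\tau^0$. Finally, $\sum_h\mathbb E(\Gamma_h^f)^2\le40\mathsf S_j$. Insert these bounds in (6) and apply Cauchy–Schwarz. ∎

### A.5. Boundedness of the Alarm

**Lemma A.6.** *For an absolute constant $c_1$,*

$$\mathsf D+\mathsf a\le c_1\Big(\frac{kCH^2L^2M}{\bar m}\,\eta+\frac{H^2\ell}{\kappa^2\eta}\,\mathsf I\Big).$$

*Proof.* Fix $j$. Let $\mathsf b_j=\mathbb E\sum_h(|b_g|+|b_f|)(s_h,a_h)$. By Lemma A.1(a) and $\mathsf B_j\le\mathsf I_j/\alpha$,

$$\mathsf b_j\le2\sqrt{CH\mathsf B_j}\le8H\sqrt{C\ell\,\mathsf I_j}.$$

Given $\mathcal H_i$, the increment $X_{i+1}^f-X_i^f$ has mean $-(\Delta_f+b_f)(s_i,a_i)$. Hence, for each fixed $f$ and also for $f=g$,

$$4H\,\mathbb E[Z^f_{H+1}-Z_h^f\mid\mathcal H_h]=\mathbb E\Big[\sum_{i\ge h}(\bar\Delta+\bar b-\Delta_f-b_f)(s_i,a_i)\,\Big|\,\mathcal H_h\Big]. \tag{7}$$

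We have $\Delta_g=0$ while $\pi_g$ is followed. Before that, the trajectory is a prefix of a level-$(j-1)$ trajectory independent of $g$. Thus $\mathbb E\sum_h\Delta_g\le\mathsf D_{j-1}$.

Apply (7) with $f=g$ and $h=1$. Since $\mathbb EZ_1^g=0$, this gives

$$\mathsf D_j\le\mathsf D_{j-1}+4H\rho_j+\mathsf b_j. \tag{8}$$

With $f=g$ and general $h$, it gives

$$\mathbb E(Z_h^g)_+\le\rho_j+\frac{\mathsf D_{j-1}+\mathsf b_j}{4H}. \tag{9}$$

For fixed $f$, it gives $-Z_h^f\le K_h+O_h^f$, where

$$K_h=\frac1{4H}\mathbb E\Big[\sum_{i\ge h}(\bar\Delta+|\bar b|)\,\Big|\,\mathcal H_h\Big],\qquad O_h^f=\mathbb E\Big[|Z^f_{H+1}|+\frac1{4H}\sum_{i\ge h}|b_f|\,\Big|\,\mathcal H_h\Big].$$

By Jensen's inequality and Lemma A.4,

$$\mathbb EK_h\le\frac{\mathsf D_j+\mathsf b_j}{4H},\qquad \mathbb E(O_h^f)^2\le\frac{4\mathsf I_j}{\kappa^2}+\frac{\mathsf B_j}{8H}\le\frac{6\ell\,\mathsf I_j}{\kappa^2}. \tag{10}$$

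For $z>0$ we have $(o-z)_+\le o^2/(4z)$. So the third condition in (1) holds whenever $y\ge K_h+\mathbb E_f(O_h^f)^2/(4\eta)$.

Suppose $Y_{H+1}>\gamma_j$, and consider the first step at which the alarm reaches its final value. Half of that value is on the grid and satisfies the first condition in (1). It must therefore violate one of the other two. Consequently,

$$Y_{H+1}-\gamma_j\le2\sum_{h=1}^{H+1}\Big[(Z_h^g)_++K_h+\frac{\mathbb E_f(O_h^f)^2}{4\eta}\Big].$$

Using (9) and (10),

$$\mathsf a_j\lesssim H\rho_j+\mathsf D_{j-1}+\mathsf D_j+\mathsf b_j+\frac{H\ell\,\mathsf I_j}{\kappa^2\eta}. \tag{11}$$

Put $\Lambda_j=CH^2L^2\eta/\nu_j+H^2\ell\,\mathsf I_j/(\kappa^2\eta)$. Lemmas A.4 and A.5 and the AM–GM inequality give $H\rho_j+\mathsf b_j\lesssim\Lambda_j$. Then (8) and (11) give $\mathsf D_j+\mathsf a_j\lesssim\sum_{i\le j}\Lambda_i$.

Average over $j\sim w$, using $\sum_{j\ge i}w_j\le2w_i$ and $w_i/\nu_i\le M/\bar m$. ∎

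### A.6. Proof of Theorem 4.1

We may assume $k\le k_0$, because $C_k$ is nondecreasing in $k$ and $\mathfrak r(T,m,k_0)\le3\sqrt T$. Then $k$ and $L$ are $O(\log T)$.

The regret of an episode is the expectation of the nonnegative sum $\sum_h\Delta_{f^\star}(s_h,a_h)$. It therefore suffices to bound the regret of $T$ complete rounds.

**One round.** At level $j$, Line 2 costs $2\,\mathsf{gap}_j$. The expected number of replays is $\mathbb E[Y_U\lceil\nu_j/Y_U\rceil]\le2$, so Line 5 costs at most $2\,\mathsf{gap}_j$.

Realize the probe decision as $\upsilon\le Y_U$, with $\upsilon$ independent and uniform on $[0,1]$. If $\upsilon\le\gamma_j$, the third episode has exactly the level-$(j+1)$ law. Otherwise it agrees with an unprobed level-$j$ episode, except on an event of probability at most $\mathsf a_j$. Its cost is therefore at most $\gamma_j\mathsf{gap}_{j+1}+\mathsf{gap}_j+\mathsf a_j$.

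We have $w_j\gamma_j=w_{j+1}$ for $j<k$, while $w_k\gamma_k\le M^{1-2^k}$ and $\mathsf{gap}_{k+1}\le1$. So the round costs at most

$$6\,\mathsf{gap}+\mathsf a+M^{1-2^k}.$$

**Summation.** Suppose $\eta\le1$, and take $c_0=\min\{1/6,1/(16c_1)\}$. Lemma A.3 gives

$$\mathrm{Reg}_T\le\frac{6\ell}\lambda+204\lambda H^2\ell T+TM^{1-2^k}+\mathbb E\sum_{\rm rounds}\Big[12\mathsf D+\mathsf a-\frac{3\mathsf I}{4\lambda}\Big].$$

After applying Lemma A.6, the coefficient of $\mathsf I$ is nonpositive by the choice of $\lambda$. Thus

$$\mathrm{Reg}_T\lesssim\frac{H^2\ell^2}{\kappa^2\eta}+\frac{kCH^2L^2M}{\bar m}\eta T+TM^{1-2^k}=\frac{2H^2L\ell}\kappa\sqrt{\frac{kCMT}{\bar m}}+TM^{1-2^k}.$$

If $\eta>1$, this bound exceeds $T$ and holds trivially.

Finally, the definition of $M$ gives $TM^{1-2^k}\le T(mT)^{-\beta_k}$ and $\sqrt{MT/\bar m}\le\sqrt T+\sqrt2\,T(mT)^{-\beta_k}$. ∎

## B. Hard Instances and Their Regret

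Put $\mu=(mT)^{1/(2^{k+1}-1)}$ and

$$\mathfrak s=T(mT)^{-\beta_k}=T\mu^{1-2^k}=\mu^{2^k}/m=\sqrt{\mu T/m}.$$

First suppose $\mathfrak s\le64\sqrt T$. Use a two-armed bandit with rewards $\frac12\pm\frac1{4\sqrt T}$, in either order. Bernoulli laws whose logits differ by $\delta$ have KL divergence at most $\delta^2/8$. So the two transcripts have divergence at most $1/8$, and Pinsker's inequality gives regret $\Omega(\sqrt T)=\Omega(\mathfrak r)$.

From now on assume $\mathfrak s>64\sqrt T$, so that $\mu\ge4$. Define the stakes

$$\varepsilon_j=\tfrac12\mu^{2^{j-1}-2^k},\qquad j\in[k+1].$$

They satisfy

$$\varepsilon_1T=\mathfrak s/2,\qquad \varepsilon_{j+1}=2m\mathfrak s\,\varepsilon_j^2\ge4\varepsilon_j,\qquad \varepsilon_{k+1}=1/2,\qquad \sum_{j\le k}2\varepsilon_j\le1/3. \tag{12}$$

### B.1. Construction

Let $n=\lceil\log_2(4(k+1)T)\rceil$. The rewards depend on an unknown $\theta\in\{0,1\}^n$, and the transitions do not. Actions are bits. Let $\iota>0$ be a small bonus, used only to make greedy actions unique.

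The first step pays $1/12$ and leads to room 1.

**Rooms $j\le k$.** On entry, draw a table $x:\{0,1\}^n\to\{0,1\}$ and a check vector $c\in\{0,1\}^{n+1}$, independently and uniformly. The agent takes $2n+2$ actions, named

$$a,\quad u_1,\dots,u_n,\quad v_1,\dots,v_n,\quad b.$$

Below, $x$ always denotes the current table.

- Action $a$ earns $\varepsilon_j\mathbf 1\{a=x(\theta)\}$.
- If $u_i=1$, the table becomes $z\mapsto x(z\oplus\mathbf e_i)$. Action $u_i$ earns $\iota\mathbf 1\{u_i=\theta_i\}$.
- After $u_n$, the entry $x(0)$ is flipped.
- Action $v_i$ has the same effect and reward as $u_i$.
- Action $b$ earns $\varepsilon_j\mathbf 1\{b\ne x(\theta)\}$.

The state consists of the step, the table, $c$, and one bit that accumulates

$$\langle c,\,(a,u)\oplus(b,v)\rangle\bmod2.$$

If this bit ends at 1, the agent enters room $j+1$. Otherwise it enters an exit state that pays

$$V_{j+1}=\varepsilon_{k+1}+\sum_{j<i\le k}(2\varepsilon_i+2n\iota),$$

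followed by a sink with zero reward.

**Room $k+1$.** The agent spells a word in $\{0,1\}^n$, which the state records. The last step pays $\varepsilon_{k+1}$ if the word is $\theta$, and zero otherwise.

The horizon is $H=1+k(2n+2)+n$. By (12), returns lie in $[0,1]$ for small $\iota$.

**Hiding the check.** Partition a set of $2^{n+2}K$ tags into cells of size $K$, one for each value of the pair ($c$, accumulated bit). In the actual MDP, this pair is replaced at every step by a fresh uniform tag from its cell. The family of MDPs is indexed by $\theta$ and the partition.

Call a pass through a room *consistent* if $(a,u)=(b,v)$. In a consistent pass the shifts cancel, so the final table differs from the initial one exactly at $u$. If $u\ne\theta$, the rewards of $a$ and $b$ then sum to exactly $\varepsilon_j$. A consistent pass always exits.

### B.2. Verification of the Assumptions

**Lemma B.1.** *There are classes of size at most $2^n$, independent of $\theta$ and of the partition, that satisfy Assumption 2.3 with $C_k\le8$.*

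*Proof.* We argue by backward induction that the optimal value on entering room $j+1$ is $V_{j+1}$. This is clear for $j=k$. From any state of a room $j\le k$, the agent can earn the maximal reward at each remaining step of that room. It then has value $V_{j+1}$ whether or not it exits. This completes the induction.

It also shows that the optimal action-value function $Q_\theta$ does not depend on the tag or the partition. Let $r_\theta$ be the reward function, and take $\mathcal Q=\{Q_\theta\}$ and $\mathcal G=\{Q_\theta-r_\theta\}$. Transitions do not depend on $\theta$, so $P^\star Q_\theta=Q_\theta-r_\theta$ for every $\theta$. Assumption 2.3 follows.

In rooms $j\le k$, the greedy action of $Q_\theta$ is unique. The greedy policy plays $a=x(\theta)$ and $u=v=\theta$. This flips the entry at $\theta$, so the policy then plays $b=a$. Its pass is consistent.

A stitched policy can therefore continue past a room only if it switches inside that room. A policy in $\Pi_k$ switches at most $k-1$ times, so it never reaches room $k+1$.

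For such a policy, each action $u_i$ or $v_i$ depends only on the step. The current table is thus a fixed bijective image of the initial uniform table. Conditionally on being in the room, $(x,c)$ is uniform.

Summing the largest possible occupancies over $x$, $c$, the accumulated bit, the tag and the action gives at most $2\cdot2=4$. At any step, the exit state and the sink contribute at most 4 more. ∎

### B.3. Proof of Theorem 4.2

**An idealized model.** Draw the partition uniformly. Condition on all earlier tags and on the hidden values so far. A new tag repeats an earlier one with probability at most $TH/K$. Otherwise, by symmetry, it is uniform among the unseen tags.

The interaction is therefore within total variation $2(TH)^2/K$ of one in which tags are independent uniform noise. Setting $\iota=0$ changes each return and each label probability by $O(H\iota)$. Choose $K$ large and $\iota$ small enough that these two changes alter the regret of every agent by at most 1.

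We work in the resulting model. There $c$ is independent of everything the agent sees during a pass. So an inconsistent pass leads to the next room with probability exactly $1/2$.

**A reference model.** Let $R_0(\tau)$ be the return obtained if each visited room $j\le k$ pays exactly $\varepsilon_j$, room $k+1$ pays zero, and the other payments are unchanged. Then

$$J^\star-R_0(\tau)=\sum_{j\text{ visited}}\varepsilon_j.$$

Let $\mathbb P_0$ be the law of the interaction with labels generated from $R_0$. It does not depend on $\theta$.

Say that a trajectory *hits* $\theta$ if one of its words $u$, or its word in room $k+1$, equals $\theta$. If it does not, then

$$|R_\theta(\tau)-R_0(\tau)|\le d(\tau):=\sum_{j\le k:\text{ pass }j\text{ is inconsistent}}\varepsilon_j. \tag{13}$$

Each trajectory hits at most $k+1$ parameters. Let $t_\theta$ be the first episode that hits $\theta$. By averaging, some $\theta$ has $\mathbb P_0(t_\theta\le T)\le(k+1)T2^{-n}\le1/4$. Fix this $\theta$, and put $t^\dagger=\min\{t_\theta,T\}$.

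**The cost of information.** Let $\tau_t$ be the trajectory of episode $t$. Every trajectory has $J^\star-R_\theta\ge0$. Before the first hit, this loss is at least $J^\star-R_0-d$, a quantity that is always at most 1. Thus

$$\mathrm{Reg}_T+1\ge\mathbb E_\theta\sum_{t\le t^\dagger}\big(J^\star-R_0(\tau_t)-d(\tau_t)\big).$$

Given the past, let $q_j$ be the probability that the next episode makes an inconsistent pass through room $j$. The conditional mean of its summand is

$$\varepsilon_1+\sum_{j\le k}\Big(\frac{\varepsilon_{j+1}}2-\varepsilon_j\Big)q_j\ \ge\ \varepsilon_1+\frac14\sum_{j\le k}\varepsilon_{j+1}q_j.$$

By (12), with sums over the inconsistent passes,

$$d(\tau)^2\le2\sum_j\varepsilon_j^2=\frac1{m\mathfrak s}\sum_j\varepsilon_{j+1}.$$

The event $\{t\le t^\dagger\}$ is determined before episode $t$. Hence

$$\mathrm{Reg}_T+1\ge\varepsilon_1\mathbb E_\theta t^\dagger+\frac{m\mathfrak s}4\,\mathbb E_\theta\sum_{t\le t^\dagger}d(\tau_t)^2. \tag{14}$$

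**Change of measure.** Stop the transcript when a trajectory first hits $\theta$, before its label is drawn. The two models have the same transitions. By (13), a query on $(\tau,\tau')$ contributes at most

$$\frac{(d(\tau)+d(\tau'))^2}8\le\frac{d(\tau)^2+d(\tau')^2}4$$

to the KL divergence. Each trajectory occurs in at most $m+1\le2m$ queries. By the chain rule and (14), the stopped transcripts satisfy

$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_0)\le\frac m2\,\mathbb E_\theta\sum_{t\le t^\dagger}d(\tau_t)^2\le\frac{2(\mathrm{Reg}_T+1)}{\mathfrak s}.$$

Suppose $\mathrm{Reg}_T+1\le\mathfrak s/16$. Pinsker's inequality then gives $\mathbb P_\theta(t_\theta>T)\ge1/2$. By (14), $\mathrm{Reg}_T+1\ge\varepsilon_1T/2=\mathfrak s/4$, a contradiction.

So the regret in the idealized model exceeds $\mathfrak s/16-1$. For some partition, the actual regret is at least $\mathfrak s/16-2\ge\mathfrak s/32=\Omega(\mathfrak r)$. ∎

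### B.4. Proof of Corollary 4.3

Part 1 is the case $k=1$ of the two theorems.

For Part 2, consecutive comparisons and duels both have reuse budget one, counting a duel as two episodes. So Theorem 4.2 applies. Conversely, PRS with $m=1$ makes only consecutive comparisons. To run it with duels, always generate one replay trajectory and ignore its label if there was no probe. The cost bound in Section A.6 is unchanged.

With Bernoulli outcomes, $R_0\in[1/12,11/12]$, so an outcome before the first hit contributes at most $14\,d(\tau)^2$ to the divergence. The proof of Theorem 4.2, including the bandit case, then applies with $m=1$ and different constants.

For the matching upper bound, turn two outcomes $o,o'$ into a label drawn from $\mathrm{Bern}((1+o-o')/2)$. This realizes the linear link with $\kappa=1/2$. The labels are conditionally independent, because PRS with $m=1$ uses each trajectory in at most one query.

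For Part 3, exact returns allow the same simulation with any number of independent labels per trajectory. Apply Theorem 4.1 with $m=T$. ∎
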